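# Provable Discovery with Overlapping Experts: The Optimal Waiting-Time Ratio Is $e$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discovery with probabilistic expert advice. An agent draws items from $K$ unknown distributions until each has little mass left on interesting items that the agent has not seen. Bubeck, Ernst and Garivier (2013) proved that, for disjoint supports, Good-UCB reaches every level of missing mass almost as early as an omniscient oracle tuned to that level. They left overlapping supports open. We show that with overlap the optimal ratio between the two waiting times is exactly $e$, allowing as they do a small slack in the level and an additive term. We first prove that no strategy has a ratio below $e$, and that the ratio of Good-UCB is unbounded. We then give an algorithm, DORI, whose ratio is arbitrarily close to $e$ for arbitrary experts. It treats draws as hindsight labels, so that one estimate of the experts serves a whole sequence of adaptively chosen goals. For low-rank experts, its additive term against any strategy that cannot see future draws is polynomial in the rank and independent of $K$. If the target level is known in advance, the ratio drops to $1$.

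## 1 Introduction

A system can only be protected against the failures that someone has found. Consider an operator who tests a power grid with several random generators of fault scenarios. Simulations are expensive, and finding the same dangerous scenario twice is useless. Testing can stop once no generator is likely to produce a new dangerous scenario. Bubeck, Ernst and Garivier (2012, 2013) formalized this task as *optimal discovery with probabilistic expert advice*. The generators are called experts. The probability that an expert returns a new interesting item is its *missing mass*, and the *waiting time* $T(\lambda)$ is the number of draws until every missing mass is at most $\lambda$.

Their main theorem compares the Good-UCB algorithm with an oracle that knows $\lambda$ and all future draws. Writing $T^\star$ for the oracle's waiting time, it gives, with high probability,
$$T_{\rm UCB}(\lambda+\varepsilon)\le T^\star(\lambda)+\widetilde O(K/\varepsilon^2)\qquad\text{for all }\lambda\text{ simultaneously}\tag{1}$$
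(Bubeck et al., 2013, Theorem 2). The theorem assumes that no interesting item can be produced by two different experts. Generators built for the same system will usually violate this assumption, and Bubeck et al. (2012, Section 7) raise the question of removing it. To our knowledge, it has remained unknown what replaces (1).

Two natural approaches fail. The first is to query the expert with the largest missing mass, as Good-UCB does. With overlap, the fastest way to reduce one expert's missing mass may be to query a different expert. The second is to take a small pilot sample from every expert and extrapolate. Evaluating a plan that concentrates on one expert then requires extrapolation by a factor larger than $K$. In general this needs a sample of size exponential in that factor (Orlitsky et al., 2016).

We build on *learning from hindsight instruction* (Misra, Pacchiano and Schapire, 2024). There, an agent must choose a response $y$ under which a requested outcome $x$ has high probability $P(x\mid y)$. It never observes this reward and sees only a draw from $P(\cdot\mid y)$. Every request is scored by the same conditional distribution, so one low-rank estimate of that distribution serves all requests, even adversarial ones. Discovery has the same structure. The value of an expert is the hidden probability that it produces the items currently needed, and these needs change as the plan develops.

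We first prove that (1) fails under overlap. For every $\rho<e$, no strategy can guarantee a waiting time of $\rho T^\star$ at all levels, even if it knows the distributions. Good-UCB has no finite ratio, even with two experts. We then match the lower bound. The algorithm DORI guarantees the ratio $e+\eta$ at all levels, for any $\eta>0$ and arbitrary unknown experts. Its additive term is polynomial in $K$ and independent of the number of items. A variant that is given $\lambda$ has ratio $1+\eta$. Thus the factor $e$ is entirely the cost of serving all levels at once.

Earlier work is discussed in Section 6, after the results.

## 2 Preliminary and Overview

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta(\mathcal Y)$ for the distributions on $\mathcal Y$, and $\mathbf e_y$ for the point mass at $y$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants whose values may change.

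**Discovery with Probabilistic Experts.** Let $\mathcal X$ be a countable set of items, and let $A\subseteq\mathcal X$ be the interesting ones. There is a set $\mathcal Y$ of $K$ experts. Expert $y$ has a sequence of draws $X_{y,1},X_{y,2},\dots$ with law $P(\cdot\mid y)$, and all draws are independent. The agent knows neither $P$ nor $A$.

> **Protocol 1.** For $t=1,2,\dots$:
> 1. The agent requests an expert $y_t\in\mathcal Y$.
> 2. It receives that expert's next draw and learns whether the item lies in $A$.

**Measuring Waiting Time.** For a set $S$ of seen items, let
$$R(S)=\max_{y\in\mathcal Y}P(A\setminus S\mid y).$$
If a strategy $\mathbb A$ has seen $S_t$ after $t$ requests, then $T_{\mathbb A}(\lambda)=\inf\{t:R(S_t)\le\lambda\}$.

An *allocation* is a vector $\mathbf n$ of nonnegative integers indexed by $\mathcal Y$, with size $|\mathbf n|=\sum_y n_y$. Let $S(\mathbf n)$ contain the first $n_y$ draws of each expert $y$. The waiting time of the *omniscient oracle* is
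$$T^\star(\lambda)=\min\{|\mathbf n|:R(S(\mathbf n))\le\lambda\}.$$
Every strategy satisfies $T_{\mathbb A}(\lambda)\ge T^\star(\lambda)$. We also compare with *informed* strategies. These know $P$ and $A$ and may adapt to past draws, but they cannot see future draws.

The analysis uses a deterministic benchmark. For $q\in\Delta(\mathcal Y)$, let $P_q=\sum_y q(y)P(\cdot\mid y)$. For $U\subseteq A$ and a budget $u\ge0$, define
$$V_U(q,u)=\max_{y}\sum_{x\in U}P(x\mid y)\,e^{-uP_q(x)},\qquad V(u)=\min_q V_A(q,u).$$
The function $V$ is continuous and decreases to zero. We set $T^\circ(\lambda)=\min\{u\ge0:V(u)\le\lambda\}$.

## 3 Lower Bound in the General Case

Our hard instance has one expert whose missing mass matters and $m$ helpers. Fix $m\ge1$, $\kappa>1$, $Z>1$, a small $\omega>0$ and a large integer $N$. Put $E_j=Z^{m+1-j}$ for $j\in[m+1]$, and $\tau=4mE_1N$.

The set $A$ consists of disjoint blocks $A_0,\dots,A_m$, with $|A_0|=N^3$ and $|A_j|=N$ for $j\ge1$. The experts are $0,\dots,m$, with
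$$P(x\mid0)=\begin{cases}1/(2N^3)&x\in A_0,\\ \omega e^{E_j}/N&x\in A_j,\ j\ge1,\end{cases}\qquad P(x\mid l)=\frac{E_j}{\kappa^l\tau}\quad(x\in A_j,\ 1\le j\le l).\tag{2}$$
All remaining mass is on a single uninteresting item.

The block $A_0$ keeps expert $0$ the worst expert. Helper $j$ brings its missing mass down to a level $\lambda_j$ in about $\kappa^j\tau$ requests. Requests to helpers $1,\dots,j-1$ contribute essentially nothing towards this level. A strategy that does not know the level must therefore spend requests that will later prove useless.

**Theorem 1.** *For every $\rho<e$ there are $K$, $\varepsilon>0$ and a finite set $\Lambda\subset(0,1)$ with the following property. For all $b,\delta>0$ there is an instance with $K$ experts on which, with probability at least $1-\delta$, every sequence of requests satisfies*
$$T(\lambda+\varepsilon)>\rho\,T^\star(\lambda)+b\qquad\text{for some }\lambda\in\Lambda.$$

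The theorem covers every sequence of requests, so neither randomization nor foresight helps. The same construction shows that Good-UCB does much worse than $e$.

**Proposition 2.** *Fix any positive tuning constant for Good-UCB. For every $\rho<\infty$ there are $\lambda\in(0,1)$ and $\varepsilon>0$ such that, for all $b,\delta>0$, some instance with two experts satisfies $T_{\rm UCB}(\lambda+\varepsilon)>\rho\,T^\star(\lambda)+b$ with probability at least $1-\delta$.*

Both proofs are in Appendix A. In the two-expert instance, expert $0$ finds new items at rate about $1/2$ and the helper at rate at most $1/4$. Yet the oracle reaches its level quickly by requesting the helper. Under overlap, maximizing the number of discoveries and minimizing the waiting time are therefore different problems.

## 4 Provable Discovery in the Low-Rank Setting

**Low-Rank Experts.** We adopt the factorization used by Misra et al. (2024):
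$$P(x\mid y)=f(x)^\top g(y),$$
where $g:\mathcal Y\to\mathbb R^d$ is known and $f:\mathcal X\to\mathbb R^d$ is unknown. Every instance has this form with $d=K$ and one-hot $g$. A smaller $d$ describes a large family of related experts, such as a generator with many settings.

We may assume that the embeddings span $\mathbb R^d$, so $d\le K$. Choose $d$ *basis experts* whose embeddings have the largest absolute determinant, and change coordinates to make these embeddings the standard basis. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Cramer's rule gives $\|g(y)\|_\infty\le1$, and the coordinate $f_i$ is the distribution of basis expert $i$. With $\nu=\sum_if_i$, we have
$$P(x\mid y)\le\nu(x),\qquad\sum_x\nu(x)=d.$$

**Planning from Hindsight Labels.** The main subroutine finds a nearly optimal mixture for a budget $u$ using only $au$ requests, where $a$ is small. It maintains a mixture $q$ and a *pool*, which is a Poisson sample from $P_q$ of mean size $\mu=u/r$. The extrapolation factor $r$ does not depend on $d$. Let $N(x)$ be the multiplicity of $x$ in the pool. A function $h$, constructed in Lemma 4, makes $h(N(x))$ an estimate of $e^{-uP_q(x)}$.

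In each round the planner identifies the experts that $q$ serves worst. It then issues an *instruction* $w$, which weights each item by the estimated benefit of drawing it more often. The hidden reward of expert $y$ for this instruction is $\sum_xw(x)P(x\mid y)$. The planner answers every instruction with the same estimate $\hat f$, fitted to draws made before any instruction was issued.

It works with a finite net $\mathcal Y_0\subseteq\mathcal Y$. The net and the parameters $s,r,\beta,\gamma,J$ are specified in Appendix B.2.

> **Algorithm 1.** PLAN$(u;a,\varepsilon,\delta)$
> 1. Request each basis expert $s$ times. Let $U$ be $A$ minus the items obtained.
> 2. Request each basis expert $i$ another $2s$ times. Let $\hat f_i$ and $\tilde f_i$ be the empirical distributions of the two halves.
> 3. Fix $y_0\in\mathcal Y_0$. Set $q=\mathbf e_{y_0}$ and fill the pool with $\mathrm{Poi}(\mu)$ draws from $y_0$.
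> 4. For $j=1,\dots,J$:
>    - Set $\hat\Psi_y=\sum_{x\in U}\tilde f(x)^\top g(y)\,h(N(x))$ and $\hat p(y)\propto e^{\beta\hat\Psi_y}$ for $y\in\mathcal Y_0$.
>    - For $x\in U$, set $w(x)=\mu\,[h(N(x))-h(N(x)+1)]\sum_y\hat p(y)\tilde f(x)^\top g(y)$.
>    - Choose $y_j\in\arg\max_{y\in\mathcal Y_0}\sum_{x\in U}w(x)\,\hat f(x)^\top g(y)$.
>    - Set $q\leftarrow(1-\gamma)q+\gamma\mathbf e_{y_j}$.
>    - Delete each pool element independently with probability $\gamma$, and add $\mathrm{Poi}(\gamma\mu)$ draws from $y_j$.
> 5. Return $q$ and $\hat v=\max_{y\in\mathcal Y_0}\hat\Psi_y$, computed from the final pool.
>
> If a request would take the total above $au$, stop and return the current $q$ and $\hat v=1$.

The estimate $\hat f$ is the maximum likelihood estimate on its half of the data. Misra et al. (2024) obtain accuracy for all instructions from a small model class, and they explore with an elliptic bonus. Here $f$ is unrestricted, and $\hat f$ may be far from it in total variation. We obtain uniform accuracy by counting the instructions that the planner can issue. A fixed design replaces the bonus, because planning takes only a small share of the requests.

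**DORI Algorithm.** Algorithm 2, "**D**iscovery under **O**verlap from **R**eused **I**tems", plans for slowly increasing budgets and executes a small part of each plan. Roughly, at time $t$ it draws from the best mixture for budget $t$.

> **Algorithm 2.** DORI$(\eta,\varepsilon,\delta)$
> 1. Set $M=\lceil9/\eta\rceil$, $a=1/(2M^2)$ and $\varepsilon'=\varepsilon/20$.
> 2. Set $u_j=(1+1/M)^{j-1}u_0(a,\varepsilon',\delta)$, with $u_0$ from Lemma 5.
> 3. For each epoch $j=1,2,\dots$:
>    - Compute $(q_j,\hat v_j)=$ PLAN$(u_j;a,\varepsilon',\delta)$ from fresh draws.
>    - Make $\lceil u_j/M\rceil$ requests, choosing each expert independently from $q_j$.

The *targeted variant* is given $\lambda$. It runs only the planners until it finds $\hat v_j\le\lambda+13\varepsilon'$, and then makes $\lceil u_j\rceil$ requests from $q_j$.

**Computational Efficiency.** Every sum in Algorithm 1 involves only observed items, whose membership in $U$ is known. Given the basis experts, an epoch takes a number of arithmetic operations polynomial in $K$ and $u_j$.

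## 5 Theoretical Analysis

**Assumption 1.** *The agent knows a map $g:\mathcal Y\to\mathbb R^d$ such that $P(x\mid y)=f(x)^\top g(y)$ for some $f$.*

Since the assumption always holds with $d=K$, the next theorem applies to arbitrary experts.

**Theorem 3 (Waiting time of DORI).** *Let Assumption 1 hold and let $\eta,\varepsilon,\delta\in(0,1/2]$. Put*
$$b_k=\big(k\log(2/\delta)\big)^C\exp\!\Big(C\eta^{-2}\log^2\tfrac1{\eta\varepsilon}\Big).$$

*(a) With probability at least $1-2\delta$, for all $\lambda\in(0,1)$,*
$$T_{\rm DORI}(\lambda+2\varepsilon)\le(e+5\eta)\,T^\star(\lambda)+b_K.$$

*(b) For any informed strategy $\mathbb B$, with probability at least $1-2\delta$, for all $\lambda\in(0,1)$,*
$$T_{\rm DORI}(\lambda+2\varepsilon)\le(e+5\eta)\,T_{\mathbb B}(\lambda)+b_d.$$

*The targeted variant satisfies both bounds at its given $\lambda$, with $e$ replaced by $1$.*

Theorems 1 and 3 together identify $e$ as the optimal ratio. The proof uses three lemmas, which are proved in Appendix B. The first gives an extrapolation rule whose mean is convex.

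**Lemma 4.** *Let $r\ge2$, $\varepsilon\in(0,1/2]$, $k=\lceil2r\log(40r^4/\varepsilon)\rceil$ and $B=2^k$. There is an explicit $h:\{0,1,\dots\}\to[-B,B]$ such that $\psi(z)=\mathbb E\,h(\mathrm{Poi}(z))$ is convex on $[0,\infty)$ and $\sup_{z\ge0}|\psi(z)-e^{-rz}|\le\varepsilon$.*

Convexity lets the planner optimize the surrogate $\psi$ itself, whose derivative has an unbiased estimator. The approximation error is then paid only in the objective value. A bias in the gradients could be amplified by a factor that grows with $d$.

**Lemma 5.** *Let $a,\varepsilon,\delta\in(0,1/2]$ and*
$$u\ge u_0(a,\varepsilon,\delta):=\big(d\log(2/\delta)\big)^C\exp\!\Big(Ca^{-1}\log^2\tfrac1{a\varepsilon}\Big).$$
*Algorithm 1 makes at most $au$ requests. With probability at least $1-\delta/u^2$:*

1. *$V_U(q,u)\le V(u)+10\varepsilon$;*
2. *$|\hat v-V_U(q,u)|\le3\varepsilon$;*
3. *$\nu(x)^2\le\varepsilon^2/\big(16d^3u\log(u/\delta)\big)$ for all $x\in U$.*

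The third lemma says that foresight and adaptivity give little advantage over the deterministic benchmark.

**Lemma 6.** *Let $\eta,\varepsilon,\delta\in(0,1/2]$ and $t_k=\lceil(k\log(2/\delta)/(\eta\varepsilon))^C\rceil$. With probability at least $1-\delta$, for all $\lambda\in(0,1)$,*
$$T^\circ(\lambda+\varepsilon)\le(1+\eta)\max\{T^\star(\lambda),t_K\}.$$
*For any informed strategy $\mathbb B$, the same holds with $T_{\mathbb B}$ and $t_d$ in place of $T^\star$ and $t_K$.*

**Proof of Theorem 3.** The planners do not use the execution draws. We therefore condition on all planning data, after which the execution draws are independent with fixed laws. Suppose that the conclusions of Lemma 5 hold in every epoch, and let $U_l$ be the set $U$ of epoch $l$.

*Missing mass after $M$ epochs.* Fix $j$. Let $I=\{j,\dots,j+M-1\}$ and $U'=\bigcap_{l\in I}U_l$, and let $S$ be the set of execution draws from the epochs in $I$. The planners have seen every item of $A\setminus U'$. For every expert $y$,
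$$\begin{aligned}\mathbb E\,P(U'\setminus S\mid y)&\le\sum_{x\in U'}P(x\mid y)\exp\Big(-\frac1M\sum_{l\in I}u_lP_{q_l}(x)\Big)\\&\overset{(i)}\le\frac1M\sum_{l\in I}V_{U_l}(q_l,u_l)\overset{(ii)}\le V(u_j)+10\varepsilon'.\end{aligned}$$
Here $(i)$ is convexity of the exponential, and $(ii)$ uses Lemma 5(1) and the monotonicity of $V$.

These epochs contain at most $eu_j+M\le4u_j$ execution draws. Changing one draw changes $f_i(U'\setminus S)$ by at most $\sup_{x\in U_j}\nu(x)$. By Lemma 5(3) and McDiarmid's inequality, all $d$ of these quantities are within $\varepsilon'/d$ of their means, except with probability
$$2d\exp\big(-8d\log(u_j/\delta)\big)\le\delta/u_j^2.$$
Since $\|g(y)\|_\infty\le1$, every $P(U'\setminus S\mid y)$ is then within $\varepsilon'$ of its mean. Hence
$$R\le V(u_j)+\varepsilon\qquad\text{at the end of epoch }j+M-1.\tag{3}$$
As $u_1\ge2M^2$, the total failure probability of planning and execution is at most $\sum_j2\delta/u_j^2\le2\delta(M+1)/u_1^2\le\delta$.

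*Elapsed time.* Epoch $l$ makes at most $au_l+u_l/M+1\le(M+1)u_l/M^2$ requests. Also $\sum_{l\le k}u_l\le(M+1)u_k$. So epoch $k$ ends by time $(1+1/M)^2u_k$.

Given $\lambda$, put $u=\max\{u_1,T^\circ(\lambda)\}$ and take the first $j$ with $u_j\ge u$. Then $V(u_j)\le\lambda$ and $u_j\le(1+1/M)u$. By (3),
$$T_{\rm DORI}(\lambda+\varepsilon)\le(1+1/M)^{M+2}u\le(e+\eta)\max\{u_1,T^\circ(\lambda)\}.\tag{4}$$
Apply (4) at level $\lambda+\varepsilon$ and use Lemma 6. Parts (a) and (b) follow from $(e+\eta)(1+\eta)\le\min\{e+5\eta,5\}$ and $5(u_1+t_k)\le b_k$ for $k\in\{d,K\}$.

*The targeted variant.* With $j$ as above, Lemma 5 gives $\hat v_j\le\lambda+13\varepsilon'$. Planning therefore stops at some $l\le j$, and then $V_{U_l}(q_l,u_l)\le\lambda+16\varepsilon'$. The same concentration argument gives $R\le\lambda+17\varepsilon'$ after execution. The number of requests is at most
$$a(M+1)u_j+u_j+1\le(1+1/M)u_j\le(1+\eta)u.$$
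Thus (4) holds with $1$ in place of $e$. Finally, we need this bound with $T^\circ(\lambda+\varepsilon)$ on its right side. For the targeted claim we therefore run the variant with input level $\lambda+\varepsilon$, and Lemma 6 finishes the proof as before. $\square$

## 6 Related Work

**Optimal Discovery.** The closest results are those of Bubeck et al. (2012, 2013), from whom we take the model, the waiting time and the omniscient oracle. Lagrée et al. (2017) adapt their approach to influence maximization, with an analysis that also uses disjoint supports. Battiston et al. (2018) give a Bayesian method for discovering species shared among populations, with the number of discoveries as the objective.

**Learning from Hindsight Feedback.** Relabeling experience for other goals was popularized by Andrychowicz et al. (2017), and Nguyen et al. (2021) applied it to language feedback. Misra et al. (2024) proved regret bounds for this feedback. We borrow their treatment of outcome probabilities as hidden rewards, their low-rank model, and their use of one estimate for all instructions.

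**Extrapolating the Unseen.** Alternating weights on sample counts originate with Good and Toulmin (1956). The smoothed weights and their analysis through Laguerre polynomials are due to Efron and Thisted (1976) and Orlitsky et al. (2016). Raghunathan et al. (2017) treat several populations. Lemma 4 adds a correction to such weights that makes their mean convex. The planner applies the method of Frank and Wolfe (1956) to an exponential potential, as in Grigoriadis and Khachiyan (1994).

**Online Bidding.** The constant $e$ is the optimal randomized ratio for online bidding (Chrobak et al., 2008). Our schedule is a fractional version of randomized doubling, and the last step of Theorem 1 is a fractional version of their lower bound. Our contribution is to show that overlapping experts can encode this problem, and that an agent with unknown distributions can attain its ratio.

**Learning from Several Distributions.** Collaborative and multi-distribution learning also minimize the worst error over several sources (Blum et al., 2017; Haghtalab et al., 2022). Their sample bounds are worst-case over a hypothesis class. Ours compare with the best allocation for the given instance.

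## 7 Conclusion

We determined how the waiting-time guarantee for optimal discovery changes when experts overlap. The optimal ratio is $1$ for a known level and $e$ for all levels at once, while Good-UCB has no finite ratio. Reusing hindsight labels keeps the additive cost of learning polynomial in the rank.

Two quantitative questions remain. For fixed $\eta$, our additive term is quasi-polynomial in $1/\varepsilon$, and we do not know whether it can be made polynomial as in (1). Also, the lower bound approaches $e$ only as $K$ grows, so the best ratio for each fixed $K$ remains open.

## Appendix A: Lower Bound Proofs

Fix $\rho'>1$. In instance (2), set
$$\varepsilon=\omega=\frac{e^{-E_1}}{8mE_1\rho'\kappa^m},\qquad\lambda_j=\frac12+2m\omega e^{E_{j+1}},\qquad\chi=\frac{2+\log(4m)}Z,\qquad H=\rho'\kappa^m\tau.$$
Of these, only $H$ depends on $N$. Expert $0$ has interesting mass at most $5/8$, and each helper has at most $1/4$. The distributions are therefore valid, and $\lambda_j+\varepsilon<1$.

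**Lemma 7.** *With probability tending to one as $N\to\infty$, the following hold for all $j\in[m]$.*

1. *$T^\star(\lambda_j)\le\lceil\kappa^j\tau\rceil$.*
2. *If $|\mathbf n|\le H$ and $R(S(\mathbf n))\le\lambda_j+\varepsilon$, then $\sum_{l\ge j}n_l/(\kappa^l\tau)\ge1-\chi$.*

*Proof.* For $|\mathbf n|\le H$, put $F_j=\sum_{l\ge j}n_l/(\kappa^l\tau)$ and $\xi_j=n_0\omega e^{E_j}/N\in[0,1]$. There are $O(N)$ draws, and each interesting item has probability at most $1/N$ in each draw. An item of $A_j$ is therefore unseen with probability $e^{-\xi_j-E_jF_j}+O(1/N)$.

One draw changes the unseen fraction of $A_j$ by at most $1/N$. By Lemma 9, this fraction is within $N^{-1/4}$ of its mean, except with probability $e^{-\Omega(\sqrt N)}$. There are polynomially many allocations, and each sees an $O(N^{-2})$ fraction of $A_0$. With probability tending to one, expert $0$ thus has the largest missing mass for every such allocation, and
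$$\Big|R(S(\mathbf n))-\frac12-\omega\sum_{i=1}^me^{E_i(1-F_i)-\xi_i}\Big|\le\omega.\tag{5}$$

For part 1, give $\lceil\kappa^j\tau\rceil$ requests to helper $j$, which is at most $H$ for large $N$. The terms in (5) with $i\le j$ are at most $1$, and the others are at most $e^{E_{j+1}}$. Hence $R\le\lambda_j$.

For part 2, (5) gives $e^{E_j(1-F_j)-1}\le2me^{E_{j+1}}+2\le4me^{E_{j+1}}$. Taking logarithms,
$$1-F_j\le\frac{E_{j+1}+1+\log(4m)}{E_j}\le\chi.\qquad\square$$

**Proof of Theorem 1.** We may assume $\rho\ge1$. Fix $\rho'\in(\rho,e)$ and let $\kappa=1+m^{-1/2}$. Choose $m$, and then $Z$, so large that
$$e(1-\chi)\frac{m\log\kappa}{m(\kappa-1)+1}>\rho'.\tag{6}$$
Let $K=m+1$ and $\Lambda=\{\lambda_1,\dots,\lambda_m\}$, and work on the event of Lemma 7.

Suppose a sequence of requests has $T(\lambda_j+\varepsilon)\le\rho'\kappa^j\tau$ for all $j\in[m]$. Let $x_l^j$ be its number of requests to helper $l$ by time $\rho'\kappa^j\tau$, divided by $\kappa^l\tau$. Then
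$$\sum_l\kappa^{l-j}x_l^j\le\rho',\qquad\sum_{l\ge j}x_l^j\ge1-\chi\qquad(j\in[m]).$$
Set $x_l^0=0$, and $x_l^j=x_l^m$ for $j>m$. The increments $\Delta_l^i=x_l^i-x_l^{i-1}$ are nonnegative. Summing the first constraint and using $\kappa^k\ge ek\log\kappa$ gives
$$\begin{aligned}\rho'\Big(m+\frac1{\kappa-1}\Big)&\ge\sum_{j\ge1}\sum_l\kappa^{l-j}x_l^j=\sum_{l,i}\Delta_l^i\frac{\kappa^{l-i+1}}{\kappa-1}\\&\ge\frac{e\log\kappa}{\kappa-1}\sum_l\sum_{i\le l}(l-i+1)\Delta_l^i\\&=\frac{e\log\kappa}{\kappa-1}\sum_{j=1}^m\sum_{l\ge j}x_l^j\ \ge\ \frac{e\log\kappa}{\kappa-1}\,m(1-\chi).\end{aligned}$$
This contradicts (6). Hence $T(\lambda_j+\varepsilon)>\rho'\kappa^j\tau$ for some $j$. For large $N$, this exceeds $\rho\lceil\kappa^j\tau\rceil+b\ge\rho T^\star(\lambda_j)+b$. $\square$

**Proof of Proposition 2.** Assume $\rho\ge1$. Take $m=1$, $\kappa=2$, $Z=8$ and $\rho'=\rho+1$, so that $\chi<1/2$.

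After one request to each expert, Good-UCB maximizes the index $\hat R_y+C_{\rm UCB}\sqrt{\log(4t)/n_y}$. Here $n_y$ counts earlier requests to $y$. The estimate $\hat R_y$ is the fraction of those requests that returned an interesting item seen exactly once overall.

Let $k_N=C_{\rm UCB}^2\log\sqrt N$, which tends to infinity. By a birthday bound and Hoeffding's inequality, the following hold with probability tending to one:

- No item of $A_0$ repeats among the first $H$ draws of expert $0$.
- For all $k\ge k_N$, at least $0.45k$ of the first $k$ draws of expert $0$ lie in $A_0$.
- For all $k\ge\sqrt N$, at most $0.3k$ of the first $k$ draws of expert $1$ are interesting.

Consider a time $t\le H$ with $n_1\ge\sqrt N$. The index of expert $1$ is at most $0.3+o(1)$. The index of expert $0$ is at least $0.45$: its estimate ensures this if $n_0\ge k_N$, and its bonus does otherwise. Thus $n_1\le\sqrt N+1$ up to time $H$.

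By Lemma 7(2), $T_{\rm UCB}(\lambda_1+\varepsilon)>H=2(\rho+1)\tau$ for large $N$. By Lemma 7(1), $T^\star(\lambda_1)\le\lceil2\tau\rceil$. Taking $N$ large proves the claim. $\square$

## Appendix B: Waiting-Time Bounds for DORI

### B.1 Constructing the Convex Surrogate

**Proof of Lemma 4.** Let $\alpha_i=r^{-1}(1-1/r)^i$ and $\varphi_i(z)=e^{-z}L_i^{(0)}(z)$, where $L_i^{(b)}$ is a Laguerre polynomial. For $N\sim\mathrm{Poi}(z)$, Lemma 11 gives
$$\varphi_i(z)=\mathbb E\Big[(-1)^N\binom iN\Big],\qquad\sum_{i\ge0}\alpha_i\varphi_i(z)=e^{-rz},\qquad\sum_{i\ge0}\alpha_i\varphi_i''(z)=r^2e^{-rz}.$$
It also gives $|\varphi_i(z)|\le e^{-z/2}$ and $|\varphi_i''(z)|\le\binom{i+2}2e^{-z/2}$. Define
$$\sigma=\sum_{i\ge k}\alpha_i\binom{i+2}2,\qquad h(j)=(-1)^j\sum_{i<k}\alpha_i\binom ij+4\sigma2^{-j}.$$
Since $\mathbb E\,2^{-N}=e^{-z/2}$, we have $\psi(z)=\sum_{i<k}\alpha_i\varphi_i(z)+4\sigma e^{-z/2}$. Therefore
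$$\psi''(z)\ge r^2e^{-rz}-\sigma e^{-z/2}+\sigma e^{-z/2}\ge0,\qquad|\psi(z)-e^{-rz}|\le5\sigma.$$

To bound $\sigma$, use $\binom{k+i+2}2\le\binom{k+2}2\binom{i+2}2$, $\sum_i\alpha_i\binom{i+2}2=r^2$ and $k+2\le4re^{k/(4r)}$. These give
$$\sigma\le e^{-k/r}\binom{k+2}2r^2\le8r^4e^{-k/(2r)}\le\varepsilon/5.$$
Finally, $|h|\le2^{k-1}+1\le B$. $\square$

Differentiating the Poisson series gives $\psi'(z)=\mathbb E[h(N+1)-h(N)]$. Applying this identity once more shows that $|\psi'|\le2B$ and $|\psi''|\le4B$.

### B.2 One Estimate for All Instructions

Algorithm 1 uses $r=8a^{-1}\log(4/\varepsilon)$ and $\mu=u/r$, with $h$ and $B$ from Lemma 4. Its other parameters are
$$s=\Big\lfloor\frac{au}{6d}\Big\rfloor,\quad\ell=4\log\frac u\delta,\quad L=d\ell,\quad\beta=\frac L\varepsilon,\quad\gamma=\frac{\varepsilon^2}{4B^2L^3},\quad J=\Big\lceil\frac{\log(4/\varepsilon)}\gamma\Big\rceil.$$
Partition $[-1,1]^d$ into cells of side at most $1/u$. The net $\mathcal Y_0$ contains one expert from each cell that holds an embedding. Then $\log|\mathcal Y_0|\le d\log(2u+2)\le L$.

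For the analysis, put
$$\theta=\frac\ell s,\qquad Q=\frac{BL}\varepsilon,\qquad\zeta=\frac{\varepsilon^2}{5BL^2}.$$
We have $\log B\le Ca^{-1}\log^2(1/(a\varepsilon))$, and $L$ is logarithmic in $u$. So for any absolute constant $C_0$, the constant in $u_0$ can be chosen such that $u\ge u_0$ implies
$$s\ge C_0Q^{15}.\tag{7}$$
We take $C_0$ sufficiently large. Using $s\ge au/(12d)$ and $1/a\le B$, we obtain
$$\mu\theta\le L,\qquad J\le17Q^3,\qquad\max\{\theta,d/u\}\le\varepsilon,\qquad\frac{4Ld^2u\theta^2}{\varepsilon^2}\le\frac{48Q^4}s\le1.\tag{8}$$

Define the surrogate missing masses and their negative partial derivatives by
$$\Psi_y(q)=\sum_{x\in U}P(x\mid y)\,\psi(\mu P_q(x)),\qquad D_{y,y'}(q)=-\mu\sum_{x\in U}P(x\mid y)P(x\mid y')\,\psi'(\mu P_q(x)).$$
Write $h^-(j)=h(j)-h(j+1)$ and
$$\hat D_{y,y'}=\mu\sum_{x\in U}\big(\tilde f(x)^\top g(y)\big)\big(\hat f(x)^\top g(y')\big)\,h^-(N(x)).$$
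The planner chooses the expert $y'$ that maximizes $\sum_y\hat p(y)\hat D_{y,y'}$.

**Lemma 8.** *With probability at least $1-\delta/u^2$, the planner does not stop early, $\nu\le\theta$ on $U$, and for every pool and its mixture $q$,*
$$|\hat\Psi_y-\Psi_y(q)|\le\zeta,\qquad|\hat D_{y,y'}-D_{y,y'}(q)|\le\zeta\qquad\text{for all }y,y'\in\mathcal Y_0.$$

*Proof.* We analyze the planner without its stopping rule.

*Budget.* Steps 1 and 2 use $3ds\le au/2$ requests. The number of pool requests is Poisson with mean
$$\mu(1+\gamma J)\le2\mu\log(4/\varepsilon)=au/4.$$
By Lemma 10, it exceeds $au/2$ with probability at most $e^{-au/12}\le e^{-\ell}$.

*Frequent items.* At most $d/\theta$ items have $\nu(x)>\theta$. Step 1 misses each of them with probability at most $e^{-s\nu(x)}\le e^{-\ell}$. So $\nu\le\theta$ on $U$, except with probability $ds\,e^{-\ell}\le\delta/u^3$. Condition on such a set $U$.

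For $x\in U$, Lemma 10 gives
$$\Pr\big(\tilde f_i(x)>6\theta\big)\le\Big(\frac{ef_i(x)}{6\theta}\Big)^{6\ell}\le\frac{f_i(x)}\theta\,2^{-6\ell}.$$
Summing over $x$ and $i$, we have $\tilde f_i\le6\theta$ on $U$ for all $i$, except with probability $\delta/u^3$.

*A fixed sequence of responses.* For each round, generate in advance a Poisson batch size, a batch of that size for every expert, and the deletion coins. Letting the planner read the batch of its chosen expert does not change the law of the run.

Fix a sequence $y_1,\dots,y_j$ with $0\le j\le J$, and let $q$ be its mixture. By Poisson thinning and superposition, its pool counts $N(x)$ are independent $\mathrm{Poi}(\mu P_q(x))$ variables. They are also independent of Steps 1 and 2.

For basis indices $i,i'$, consider $\mu\sum_{x\in U}\tilde f_i(x)\hat f_{i'}(x)h^-(N(x))$. We replace its three random factors by their means, one at a time.

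1. Condition on the pool and on $\tilde f$, with $\tilde f_i\le6\theta$ on $U$. The sum is an average of $s$ independent terms bounded by $12BL$. Taking its mean replaces $\hat f_{i'}$ by $f_{i'}$.
2. Given the pool, the resulting sum is an average of $s$ independent terms bounded by $2BL$. Taking its mean replaces $\tilde f_i$ by $f_i$.
3. The remaining sum has independent terms indexed by $x$, bounded by $2BLf_i(x)$. Also $\sum_{x\in U}f_i(x)^2\le\theta\le L/s$. Taking its mean replaces $h^-(N(x))$ by $-\psi'(\mu P_q(x))$.

In each step the squared ranges sum to at most $576B^2L^3/s$. By Lemma 9 and $d\le L$, a deviation above $\zeta/(3d^2)$ has probability at most $2\exp(-csQ^{-11})$. The last two steps apply in the same way to $\sum_{x\in U}\tilde f_i(x)h(N(x))$. Since $\|g\|_\infty\le1$, accuracy of these coordinates gives both claimed bounds for this sequence.

*All sequences.* There are at most $(J+1)e^{LJ}$ sequences, with at most $5d^2$ deviation events each. By (8), the total number of events is at most $e^{CQ^4}$. By (7), their total probability is at most $e^{-\ell}$. This covers the sequence that the planner actually chooses.

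The four failure probabilities sum to at most $4\delta/u^3\le\delta/u^2$. $\square$

### B.3 Accuracy of the Planner

**Proof of Lemma 5.** The stopping rule enforces the budget. Work on the event of Lemma 8. Part 3 follows from $\nu\le\theta$ and the last inequality in (8).

On $\Delta(\mathcal Y_0)$, define
$$G(q)=\frac1\beta\log\sum_{y\in\mathcal Y_0}e^{\beta\Psi_y(q)},\qquad p(y)\propto e^{\beta\Psi_y(q)}.$$
The function $G$ is convex because $\psi$ is convex. Since $\log|\mathcal Y_0|\le L$, it satisfies
$$\max_{y\in\mathcal Y_0}\Psi_y\le G\le\max_{y\in\mathcal Y_0}\Psi_y+\varepsilon.$$

*Curvature.* Parametrize a segment between two mixtures by $[0,1]$. For $x\in U$, the derivative of $\mu P_q(x)$ along it is at most $\mu\theta\le L$ in absolute value. Hence $|\Psi_y'|\le2BL$ and $\Psi_y''\le4BL^2$, which gives
$$G''=\mathbb E_p\Psi_y''+\beta\operatorname{Var}_p(\Psi_y')\le8B^2L^3/\varepsilon=2\varepsilon/\gamma.$$

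*Gradient error.* We have $-\partial G/\partial q(y')=\sum_yp(y)D_{y,y'}$ and $|D_{y,y'}|\le2BL$. Differentiating the softmax map gives $\|\hat p-p\|_1\le2\beta\zeta$. The planner's score for each $y'$ therefore differs from the negative partial derivative by at most $\zeta+4\beta\zeta BL\le\varepsilon$.

*Progress.* Let $q^{(j)}$ be the mixture after round $j$, let $q^\dagger$ minimize $G$, and put $\Delta_j=G(q^{(j)})-G(q^\dagger)$. The choice of $y_j$ and the convexity of $G$ give
$$\langle\nabla G(q^{(j-1)}),\mathbf e_{y_j}-q^{(j-1)}\rangle\le\langle\nabla G(q^{(j-1)}),q^\dagger-q^{(j-1)}\rangle+2\varepsilon\le-\Delta_{j-1}+2\varepsilon.$$
By the curvature bound, $\Delta_j\le(1-\gamma)\Delta_{j-1}+3\gamma\varepsilon$. Every $\Psi_y$ lies in $[-\varepsilon,1+\varepsilon]$, so $\Delta_0\le2$. Thus $\Delta_J\le2e^{-\gamma J}+3\varepsilon\le4\varepsilon$. The returned mixture $q$ satisfies
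$$\max_{y\in\mathcal Y_0}\Psi_y(q)\le\min_{q'\in\Delta(\mathcal Y_0)}\max_{y\in\mathcal Y_0}\Psi_y(q')+5\varepsilon.\tag{9}$$

*Removing the net and the surrogate.* Replacing an expert by its representative changes $P(x\mid y)$ by at most $\nu(x)/u$. By Lemma 4 and $d/u\le\varepsilon$, every mixture $q'$ satisfies
$$\Big|\max_{y\in\mathcal Y_0}\Psi_y(q')-V_U(q',u)\Big|\le2\varepsilon.\tag{10}$$
Now move an optimal mixture for $V(u)$ onto the representatives, and call the result $\bar q$. For $x\in U$, the exponent in $V_U$ changes by at most $\nu(x)\le\theta\le\varepsilon$. Hence $V_U(\bar q,u)\le V(u)+\varepsilon$.

Combining this with (9) and (10) proves part 1. Part 2 follows from (10), Lemma 8 and $\zeta\le\varepsilon$. $\square$

### B.4 Comparison with the Oracles

**Proof of Lemma 6.** Fix an integer $t\ge t_d$. Put
$$\alpha=1+\frac\eta2,\qquad\vartheta=\frac{2d\log(4/\varepsilon)}{\eta t},\qquad A'=\{x\in A:\nu(x)\le\vartheta\}.$$
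The choice of $t_d$ ensures $\vartheta\le\min\{\eta,\varepsilon\}/4$. It follows that
$$1-p\ge e^{-\alpha p}\qquad\text{for }0\le p\le\vartheta.\tag{11}$$
For a nonnegative function $z$ on $\mathcal X$, let
$$W(z)=\max_y\sum_{x\in A'}P(x\mid y)\,e^{-\alpha z(x)}.$$

For an allocation of size $t$, put $z_{\mathbf n}=\sum_yn_yP(\cdot\mid y)$. Multiply this allocation by $\alpha$ and add $\eta t/(2d)$ to each basis expert. The resulting real allocation has total $(1+\eta)t$. Under it, each item of $A\setminus A'$ has exponent at least $\log(4/\varepsilon)$. Therefore
$$V((1+\eta)t)\le W(z_{\mathbf n})+\varepsilon/4.\tag{12}$$

*The omniscient oracle.* Fix $\mathbf n$, and let $y$ attain $W(z_{\mathbf n})$. By (11), the mean of $P(A'\setminus S(\mathbf n)\mid y)$ is at least $W(z_{\mathbf n})$. One draw changes this quantity by at most $\vartheta$. Lemma 9 gives $R(S(\mathbf n))\ge W(z_{\mathbf n})-\varepsilon/4$, except with probability
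$$\pi_t=\exp\Big(-\frac{\varepsilon^2}{8t\vartheta^2}\Big)=\exp\Big(-\frac{\varepsilon^2\eta^2t}{32d^2\log^2(4/\varepsilon)}\Big).$$
For $k\in\{d,K\}$, the choice of $t_k$ gives $\sum_{t\ge t_k}(2t+1)^k\pi_t\le\delta$. There are at most $(t+1)^K$ allocations of size $t$. By (12), with probability at least $1-\delta$, every allocation of every size $t\ge t_K$ satisfies
$$V((1+\eta)t)\le R(S(\mathbf n))+\varepsilon.\tag{13}$$
Extend the oracle's allocation to size $\max\{T^\star(\lambda),t_K\}$. Its missing mass remains at most $\lambda$, so (13) proves the first claim.

*An informed strategy.* Let $z_j=\sum_{i\le j}P(\cdot\mid y_i)$, where $y_i$ is the strategy's $i$th request. Fix an integer vector $\Gamma\in[-t,t]^d$ for which $z(x)=f(x)^\top\Gamma$ is nonnegative, and let $y$ attain $W(z)$. Define
$$W_j=\sum_{x\in A'\setminus S_j}P(x\mid y)\exp\big(-\alpha\,(z(x)-z_j(x))_+\big).$$
Then $W_0=W(z)$ and $W_t\le R(S_t)$.

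Let $\mathbb E_j$ condition on the past and on $y_j$. Under this conditioning, the $j$th draw removes at most one term, of size at most $\vartheta$, from a fixed sum. By Lemma 9,
$$\sum_{j\le t}(W_j-\mathbb E_jW_j)\ge-\varepsilon/4,$$
except with probability $\pi_t$. A union bound makes this hold for all $t\ge t_d$ and all such $\Gamma$, with probability at least $1-\delta$.

On that event, take $\Gamma$ to be the coordinatewise ceiling of $\sum_{j\le t}g(y_j)$. Since $f\ge0$, we have $z_j\le z\le z_t+\nu$ for all $j\le t$. Then (11) gives $\mathbb E_jW_j\ge W_{j-1}$ along the realized path. Consequently,
$$R(S_t)\ge W(z)-\varepsilon/4\ge W(z_t)-\alpha\vartheta-\varepsilon/4\ge W(z_t)-3\varepsilon/4.$$
With (12), this proves (13) for the strategy's own allocation. Taking $t=\max\{T_{\mathbb B}(\lambda),t_d\}$ proves the second claim, which is trivial if $T_{\mathbb B}(\lambda)=\infty$. $\square$

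## Appendix C: Useful Lemmas

**Lemma 9 (Hoeffding–Azuma and McDiarmid; see McDiarmid, 1989).** *Suppose $F$ is a sum of martingale differences whose $j$th term lies, conditionally on the past, in an interval of length $c_j$. Alternatively, suppose $F$ is a function of independent variables, and changing the $j$th variable changes $F$ by at most $c_j$. Then for $v>0$, each of the events $F-\mathbb EF\ge v$ and $F-\mathbb EF\le-v$ has probability at most $\exp(-2v^2/\sum_jc_j^2)$.*

The bound extends to absolutely convergent countable sums by taking limits.

**Lemma 10 (Chernoff).** *If $F$ is binomial or Poisson with mean at most $z$, then $\Pr(F\ge v)\le e^{-z}(ez/v)^v$ for all $v\ge z$.*

**Lemma 11 (Abramowitz and Stegun, 1964, Chapter 22).** *For integers $i,b\ge0$, let $L_i^{(b)}(z)=\sum_{j=0}^i\binom{i+b}{i-j}(-z)^j/j!$. For $z\ge0$ and $|t|<1$,*
$$\sum_{i\ge0}t^iL_i^{(b)}(z)=\frac{e^{-zt/(1-t)}}{(1-t)^{b+1}},\qquad\frac{d}{dz}\big[e^{-z}L_i^{(b)}(z)\big]=-e^{-z}L_i^{(b+1)}(z),\qquad|L_i^{(b)}(z)|\le\binom{i+b}ie^{z/2}.$$
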